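\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ich}{I_{\mathrm{ch}}}
\newcommand{\Iun}{I_{\mathrm{un}}}
\renewcommand{\d}{\mathrm{d}}

\title{Sharp exponents for {\it a priori} and {\it a posteriori} rare events\\ in lognormal groundwater flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the risk of early contaminant breakthrough decays in a planar Darcy flow cell with a lognormal Mat\'ern diffusivity, and when observations of the water table change that rate. For every smoothness $\nu>0$, the {\it a priori} probability of breakthrough before time $e^{-t}$ is $\exp\{-\Ich t^2+O(t\log t)\}$, where $2\Ich$ is the capacity of a straight channel. The {\it a posteriori} risk has a phase transition at $\nu=1/2$. For $\nu\le1/2$, if the true flow direction stays in a fixed cone, observing the entire water table to any fixed tolerance leaves the exponent unchanged. For $\nu>1/2$, sufficiently accurate observations always increase it. If moreover $\nu<\infty$, then for almost every true field the exponent tends, as the tolerance vanishes, to the cost of raising the diffusivity uniformly over the whole aquifer. We also prove that the breakthrough time has moments of all orders, and that an importance density of tensor-train rank one is logarithmically efficient for the untruncated problem.
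\end{abstract}

\section{Introduction}

A basic quantity in the safety assessment of an aquifer is the probability that a contaminant crosses it in less than a given time. The diffusivity is unknown and is usually modelled as a lognormal field, while the water table can be measured. Cui, Dolgov and Scheichl \cite{CDS} developed a tensor-train (TT) importance sampler that estimates this probability before and after conditioning on such measurements, and found that conditioning can change it substantially. Their experiments raise two questions. At what rate does the risk decay as the threshold goes to zero? Can data change that rate?

We answer both questions for the flow cell of \cite[Sections 6.3--6.4]{CDS}, with the infinite-dimensional Mat\'ern prior. {\it A priori}, the cheapest way to fail is a straight channel of high diffusivity through the release point (Theorem~\ref{thm:prior}). One would expect accurate data to rule such a channel out. Our main result, Theorem~\ref{thm:post}, shows that this depends on the smoothness $\nu$ of the prior. If $\nu\le1/2$, which includes the widely used exponential covariance, thin transverse ribs of negligible prior cost can make the water table around the channel imitate the observed one. If $\nu>1/2$, this is impossible, and typically the only route to failure left by accurate data is a uniform increase of the diffusivity. For a short correlation length $\ell$, the data then multiply the exponent by a factor of order at least $1/\ell$. Two priors with nearly the same $\nu$ can thus give very different answers about the value of the same measurements.

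Section~\ref{sec:back} describes the model and earlier work. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:is} applies them to importance sampling, and Section~\ref{sec:ex} evaluates the exponents in examples. Three technical lemmas are proved in the appendices.

\section{Background}\label{sec:back}

Let $D=[0,1]^2$. For a H\"older continuous log-diffusivity $z$, let $u=u[z]$ solve
\begin{equation}\label{eq:pde}
\nabla\cdot(e^{z}\nabla u)=0,\qquad u|_{s_1=0}=0,\quad u|_{s_1=1}=1,\quad \partial_2u|_{s_2\in\{0,1\}}=0 .
\end{equation}
The water table is $1-u$, the velocity is $v=e^z\nabla u$, and the flux through each vertical section is $Q=\int_De^z|\nabla u|^2$. A particle is released at a fixed point $(x_0,y_0)\in[0,1)\times(0,1)$ and moves with velocity $v$. It reaches the right edge at the breakthrough time $\tau=\tau(z)$.

Under the prior, $z$ is a centred stationary Gaussian field $Z$ on $\R^2$ with covariance $k(|s-s'|)$, where
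\[
k(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}\Big(\frac{\sqrt{2\nu}\,r}{\ell}\Big)^{\nu}K_\nu\Big(\frac{\sqrt{2\nu}\,r}{\ell}\Big),
\]
and $\nu=\infty$ denotes the Gaussian covariance. The function $k$ is positive and $k'<0$ on $(0,\infty)$. For $\nu<\infty$, the Cameron--Martin space $\cH$ of $Z|_D$ is $H^{1+\nu}(D)$ with an equivalent norm. For $\nu=\infty$ it embeds in all these spaces.

Fix $0<\alpha<\min(\nu,1)$ and $A$ with $\pr(\|Z\|_{C^\alpha(D)}\le A)\ge1/2$. Then $\cH$ embeds compactly in $C^\alpha(D)$. We use two standard facts \cite{VZ}. By Borell's inequality, outside an event of probability at most $e^{-r^2/2}$,
\begin{equation}\label{eq:borell}
Z=\zeta+f\quad\text{with}\quad\|\zeta\|_{C^\alpha}\le A,\quad\|f\|_\cH\le r.
\end{equation}
For $f\in\cH$ and $\epsilon>0$, the Cameron--Martin formula gives
\begin{equation}\label{eq:shift}
\pr(\|Z-f\|_{C^\alpha}\le\epsilon)\ge c(\epsilon)\exp(-\|f\|_\cH^2/2),\qquad c(\epsilon)>0.
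\end{equation}
Both hold on any rectangle. Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on the rarity parameter $t$.

Travel times in this flow cell are a common test problem for rare event methods \cite{CDS,WLPU}. The lognormal error analysis of \cite{GSU} covers the velocity and its linear functionals, and treats the travel time numerically. For a different failure criterion, Liu, Lu and Zhou \cite{LLZ} note that efficiency of importance sampling could not be established beyond one space dimension for lack of large deviation results. The closest probabilistic result is due to Adler, Moldavskaya and Samorodnitsky \cite{AMS}, who express the exponent for the existence of a path in a high excursion set as a minimal capacity. The idea that such paths govern transport at high contrast goes back to \cite{AHL}. These works do not say whether a given particle follows the path, or whether the path is compatible with data. On the inverse side, it is classical that $u$ determines $z$ only up to a function that is constant along streamlines \cite{Ri}. To our knowledge, neither risk exponent has been determined before.

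\section{Risk exponents}\label{sec:main}

\subsection{Problem setup}

Define
\begin{equation}\label{eq:sigma}
\sigma^2=\min_\mu\iint k(|x-x'|)\,\mu(\d x)\mu(\d x'),\qquad \Ich=\frac1{2\sigma^2},\qquad \Iun=\frac12\|1\|_\cH^2\quad(\nu<\infty),
\end{equation}
where $\mu$ ranges over probability measures on $[0,1]$. A measure is a minimizer exactly when its potential $\int k(|x-x'|)\mu(\d x')$ is at least its energy throughout $[0,1]$, and equality then holds on its support \cite[Theorem 4.3]{AMS}. We fix a minimizer $\mu$. The \emph{channel} at height $\gamma\in[0,1]$ is
\[
f_\gamma(s)=\sigma^{-2}\int k(|s-(x,\gamma)|)\,\mu(\d x).
\]
It satisfies $\|f_\gamma\|_\cH=1/\sigma$, and $f_\gamma\ge1$ on $[0,1]\times\{\gamma\}$.

\begin{theorem}\label{thm:prior}
Let $0<\nu\le\infty$ and $\ell>0$. For every release point, as $t\to\infty$,
\[
\log\pr(\tau\le e^{-t})=-\Ich t^2+O(t\log t),\qquad e^{-Ct^2}\le\pr(\tau\ge e^{t})\le e^{-ct^2}.
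\]
In particular, $E(\tau^q)<\infty$ for all $q\in\R$.
\end{theorem}

Since $0\le u\le1$, the Gaussian likelihood of \cite{CDS} lies between two positive constants. At a fixed noise variance it therefore cannot change the exponent. To give the data their full force, we use a likelihood that does exclude fields. Let $z^\dagger\in C^\alpha(D)$ be the true field, put $u^\dagger=u[z^\dagger]$, and suppose that the entire water table is observed with tolerance $\delta>0$. We set
\[
\cD_\delta=\{\|u[Z]-u^\dagger\|_\infty\le\delta\},\qquad R_\delta(t)=-t^{-2}\log\pr(\tau\le e^{-t}\mid\cD_\delta).
\]
Here $\pr(\cD_\delta)>0$. Indeed, $Z$ has full support in $C(D)$, and $z\mapsto u[z]$ is continuous in the uniform norm by the energy and De Giorgi estimates.

\begin{theorem}\label{thm:post}
Let $\ell>0$ and fix any release point.
\begin{enumerate}
\item Let $\nu\le1/2$. There is $b=b(\nu,\ell)>0$, with $b=1$ for $\nu=1/2$, such that if
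\begin{equation}\label{eq:cone}
|\partial_2u^\dagger|<b\,\partial_1u^\dagger\quad\text{on }D,
\end{equation}
then $\lim_{t\to\infty}R_\delta(t)=\Ich$ for every $\delta>0$.
\item Let $1/2<\nu\le\infty$. For every $z^\dagger$ and all sufficiently small $\delta$, $\liminf_{t\to\infty}R_\delta(t)>\Ich$.
\item Let $1/2<\nu<\infty$. Then $\limsup_{t\to\infty}R_\delta(t)\le\Iun$ for every $z^\dagger$ and $\delta$. For prior-almost every $z^\dagger$,
\[
\lim_{\delta\to0}\liminf_{t\to\infty}R_\delta(t)=\Iun>\Ich .
\]
\end{enumerate}
\end{theorem}

Condition \eqref{eq:cone} holds for all layered media $z^\dagger=z_1(s_1)+z_2(s_2)$. By Lemma~\ref{lem:local} below it also holds with positive prior probability. Part 1 extends to finitely many point or local-average readings of $u^\dagger$ with tolerance $\delta$, because the corresponding event contains $\cD_\delta$.

\subsection{From the diffusivity to the velocity}

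Extend $z$ to $\R^2$ by even reflections. Extend $u$ evenly across horizontal edges and oddly about its boundary values across vertical edges, so that the equation holds in the plane. Let $J$ be the rotation by $\pi/2$, and define the stream function by $\nabla\psi=Jv$ and $\psi(0)=0$. It solves $\nabla\cdot(e^{-z}\nabla\psi)=0$, equals $0$ and $Q$ on the bottom and top edges, and has zero normal derivative on the vertical edges. By the maximum principle,
\begin{equation}\label{eq:bdd}
|u-s_1|\le1,\qquad|\psi/Q-s_2|\le1\qquad\text{on }\R^2 .
\end{equation}

The map $F=u+i\psi$ satisfies $\bar\partial F=-\tanh(z/2)\,\overline{\partial F}$. By Stoilow factorization \cite{AIM}, it is an entire function composed with a quasiconformal homeomorphism. By \eqref{eq:bdd} it is proper and of degree one, so it is a homeomorphism; compare \cite{AN}. Homeomorphic solutions of Beltrami equations with H\"older coefficients have positive Jacobian \cite[Theorem 1.1]{ACFJK}. Hence $F$ is a $C^1$ diffeomorphism of $D$ onto $[0,1]\times[0,Q]$. In these coordinates the particle obeys $\dot\psi=0$ and $\dot u=e^z|\nabla u|^2>0$. Its path is therefore unique, and
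\begin{equation}\label{eq:tau}
(1-x_0)/\max|v|\le\tau\le1/\min(e^z|\nabla u|^2).
\end{equation}

\begin{lemma}\label{lem:local}
Let $\Lambda=(2+[z]_\alpha)^{1/\alpha}$, where $[\cdot]_\alpha$ is the H\"older seminorm. With $C=C(\alpha)$,
\[
|\nabla u|\le C\Lambda,\qquad|v|\le C\Lambda Q,\qquad[v]_\alpha\le C\Lambda^2Q,
\]
and $|v(s')|\le C|v(s)|$ whenever $|s-s'|\le1/(2\Lambda)$. As $\|z\|_{C^\alpha}\to0$, we have $u\to s_1$ and $\psi/Q\to s_2$ in $C^1(D)$.
\end{lemma}

\begin{proof}
Rescale the disc $B(s,1/\Lambda)$ to the unit disc $B_1$, subtract $z(s)$ from $z$, and multiply $\psi$ by $e^{-z(s)}$. Then $z(0)=0$ and $[z]_\alpha\le1$. The displayed bounds follow from \eqref{eq:bdd} and the interior Schauder estimate \cite[Section 8.11]{GT}.

If the comparison of speeds failed, there would be such rescaled maps $F_n$ with $\sup_{B_{1/2}}|\nabla u_n|/|\nabla u_n(0)|\to\infty$. After a translation and a real dilation, $F_n(0)=0$ and $|F_n(1/2)|=1$. These maps are uniformly quasiconformal, so a subsequence converges locally uniformly to a homeomorphism \cite{AIM}. We may assume that the coefficients converge uniformly, and by Schauder estimates the maps converge in $C^1_{\rm loc}$. The limit has positive Jacobian at $0$, a contradiction.

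The last assertion follows from the Schauder bounds, compactness, and uniqueness for $z=0$.
\end{proof}

For the late tail we need a lower bound on $|\nabla u|$ whose logarithm is linear in the Cameron--Martin part of \eqref{eq:borell}. This way of using Borell's inequality follows \cite{CLL}. The proof is in Appendix~\ref{app:stag}.

\begin{lemma}\label{lem:stag}
If $z=\zeta+f$ with $\|\zeta\|_{C^\alpha}\le A$ and $f\in\cH$, then $|\nabla u|\ge\exp\{-C(1+\|f\|_\cH)\}$ on $D$, with $C$ independent of $\zeta$ and $f$.
\end{lemma}

\subsection{From the velocity to the {\it a priori} risk}

Put $M(z)=\min_{s_1}\max_{s_2}z(s_1,s_2)$, with both variables in $[0,1]$.

\begin{lemma}\label{lem:cross}
We have $-\log\tau(z)\le M(z)+C\log(2+[z]_\alpha)$. For $f\in\cH$ we have $M(f)\le\sigma\|f\|_\cH$, and $M(f)=1=\sigma\|f\|_\cH$ implies $f=f_\gamma$ for some $\gamma$.
\end{lemma}

\begin{proof}
Computing $Q$ on the minimizing vertical section gives $Q\le C\Lambda e^{M(z)}$. By \eqref{eq:tau}, $1/\tau\le C\Lambda Q$. This proves the first claim.

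Let $\gamma(x)$ be the smallest maximizer of $f(x,\cdot)$, and let $g=\int k(|\cdot-(x,\gamma(x))|)\mu(\d x)$. Since $k$ decreases strictly, $\|g\|_\cH\le\sigma$, with equality only if $\gamma$ is $\mu$-almost everywhere constant. Now
\[
M(f)\le\int f(x,\gamma(x))\,\mu(\d x)=\langle f,g\rangle_\cH\le\sigma\|f\|_\cH .
\]
In the equality case $f$ is proportional to $g$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
By Lemma~\ref{lem:cross}, the decomposition \eqref{eq:borell} with $r=(t-C\log t)/\sigma$ and $C$ large excludes $\tau\le e^{-t}$. By Lemma~\ref{lem:stag} and \eqref{eq:tau}, the decomposition with $r=ct$ and $c$ small excludes $\tau\ge e^t$. This gives both upper bounds. For the late lower bound, take $f\in\cH$ with $f\ge2$ on $D$. If $\|Z+tf\|_{C^\alpha}\le1$ and $t$ is large, Lemma~\ref{lem:cross} gives $\tau\ge e^t$, and \eqref{eq:shift} applies.

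It remains to show that the prescribed particle uses the channel with sufficient probability. Let $h_0=\min(y_0,1-y_0)/5$ and $\Sigma_j=\{|s_2-y_0|\le jh_0\}$. On $D^+=[0,1]\times[-1,2]$ consider
\[
z=\zeta+tf_{y_0},\qquad\|\zeta\|_{C^\alpha(D^+)}\le\epsilon,
\]
with $\epsilon$ small and fixed and $t$ large. For $|h|\le h_0$, solve the flow problem on $D+(0,h)$. Let $Q_h$ be its flux and $\psi_h$ its stream function divided by $Q_h$. Lemma~\ref{lem:local} applies with $\Lambda\le t^C$. Since $z\ge t-C$ within distance $t^{-C}$ of the line $s_2=y_0$, the energy formula for the flux gives $Q_h\ge t^{-C}e^t$.

\emph{Step 1: the flow is confined to $\Sigma_1$.} Let $\chi$ be the normalized stream function on $D+(0,h)$ for $\zeta$ alone, plus the constant $h-y_0-h_0/2$. For small $\epsilon$ it is uniformly $C^1$-close to $s_2-y_0-h_0/2$. Above the line $s_2=y_0$ the channel is smooth and $\partial_2f_{y_0}<0$. Hence $\nabla f_{y_0}\cdot\nabla\chi\le-c|\nabla\chi|^2$ on $\{\chi\ge0\}$, and there
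\[
\nabla\cdot(e^{-z}\nabla e^{-ct\chi})=ct^2e^{-z-ct\chi}\big(\nabla f_{y_0}\cdot\nabla\chi+c|\nabla\chi|^2\big)\le0 .
\]
The maximum principle gives $1-\psi_h\le e^{-ct\chi}$ on this set. With a new $c$, we obtain $\psi_h\ge1-e^{-ct}$ for $s_2\ge y_0+h_0$. Symmetrically, $\psi_h\le e^{-ct}$ for $s_2\le y_0-h_0$. Applying the maximum principle and the rescaled Schauder estimate to $\psi_h-\psi_0$ yields
\begin{equation}\label{eq:close}
|\psi_h-\psi_0|\le e^{-ct}\ \text{ on }\Sigma_3,\qquad|\nabla(\psi_h-\psi_0)|\le t^Ce^{-ct}\ \text{ on }\Sigma_2 .
\end{equation}

\emph{Step 2: many streamlines are fast.} Let $T(l)$ be the arclength integral of $1/|\nabla\psi_0|$ over $\Gamma_l=D\cap\{\psi_0=l\}$. The coarea formula gives $\int_0^1T=1$. Thus $G=\{l\in[1/4,3/4]:T(l)\le4\}$ has measure at least $1/4$. For $l\in G$ the curve $\Gamma_l$ lies in $\Sigma_1$. It has length at least $1/(2\Lambda)$ in the disc of that radius about any of its points. The comparison of speeds in Lemma~\ref{lem:local} therefore gives $|\nabla\psi_0|\ge t^{-C_1}$ on $\Gamma_l$.

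\emph{Step 3: fast streamlines are stable.} Suppose $l=\psi_0(x_0,y_0+h)\in G$, and let $\Gamma$ be the streamline of $\psi_h$ through $(x_0,y_0+h)$. Extend $\Gamma_l$ across the vertical edges by reflection. Choose $r=t^{-C_2}$ so small that $\nabla\psi_0$ and $\nabla\psi_h$ vary by at most $t^{-C_1}/10$ over distance $r$. The segment from a point to a nearest point of $\Gamma_l$ is normal to $\Gamma_l$. Hence $|\psi_0-l|\ge rt^{-C_1}/2$ at distance exactly $r$ from $\Gamma_l$.

On $\Gamma\cap\Sigma_2$ we have $|\psi_0-l|\le2e^{-ct}$ by \eqref{eq:close}. So $\Gamma$ stays within distance $r$ of $\Gamma_l$, and $|\nabla\psi_h|\ge t^{-C_1}/2$ on $\Gamma$. In each disc of radius $r$ centred on $\Gamma$, the curve is a graph with bounded slope. Covering it by $O(r^{-2})$ such discs bounds its length by $C/r$. It follows that
\begin{equation}\label{eq:fast}
\tau\big(z(\cdot+(0,h))\big)\le t^C/Q_h\le t^{C}e^{-t}.
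\end{equation}

\emph{Step 4: averaging.} The map $h\mapsto\psi_0(x_0,y_0+h)$ is $t^C$-Lipschitz, and its range on $[-h_0,h_0]$ contains $G$. So \eqref{eq:fast} holds on a set of $h$ of measure at least $t^{-C}$. Stationarity, Fubini's theorem and \eqref{eq:shift} give
\[
2h_0\,\pr(\tau\le t^Ce^{-t})\ge t^{-C}\pr\big(\|Z-tf_{y_0}\|_{C^\alpha(D^+)}\le\epsilon\big)\ge ct^{-C}e^{-\Ich t^2}.
\]
Replacing $t$ by $t+C\log t$ with a larger $C$ completes the proof.
\end{proof}

The exponent does not depend on the release point. A high speed anywhere requires a large total flux, and hence a channel across the whole cell.

\subsection{From {\it a priori} to {\it a posteriori} risk: rough priors}

In this subsection $\nu\le1/2$, and we write $x=s_1$ and $y=s_2-y_0$. The optimal channel then has a level crest, which can be widened into a plateau at little cost. This is the content of the next lemma, proved in Appendix~\ref{app:profile}.

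\begin{lemma}\label{lem:profile}
There is $b=b(\nu,\ell)>0$, with $b=1$ for $\nu=1/2$, with the following property. For every $\epsilon>0$ there is a $C^1$ function $g$ on $[0,1]\times[-1,1]$, even in $y$, zero for $y=0$ and positive otherwise, such that
\begin{enumerate}
\item $\|1-g\|_\cH\le1/\sigma+\epsilon$;
\item for $y>0$ we have $b|\partial_xg|\le\partial_yg$, $|\partial_xg|\le C_\epsilon g$ and $g\le C_\epsilon\partial_yg$;
\item $g_w(x,y)=g(x,(|y|-w)_+)$ converges to $g$ in $H^{1+\nu}(D)$ as $w\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:post}, part 1]
Theorem~\ref{thm:prior} gives $\liminf R_\delta(t)\ge\Ich$. For the converse, fix $\epsilon>0$, the corresponding $g$, and $\eta=1/n\le\delta/6$ with $n$ an integer.

\emph{Step 1: coordinates.} Mollify the reflected $u^\dagger$ with a narrow radial kernel. Then replace its argument $s_2$ by a smooth function $[0,1]\to[0,1]$ that is uniformly close to the identity, has derivative in $[0,1]$, and is constant near $0$, $y_0$ and $1$. This gives a smooth $\theta$ with the Dirichlet values in \eqref{eq:pde} such that
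\[
\|\theta-u^\dagger\|_\infty\le\eta,\qquad|\partial_y\theta|<b\,\partial_x\theta,
\]
and $\partial_y\theta=0$ near the horizontal edges and near the line $y=0$. The gradient lines of $\theta$ are graphs over $x$. Let $\phi(s)$ be the value of $y$ at which the gradient line through $s$ meets the left edge. Then $\phi$ is smooth, $\nabla\phi$ is a positive multiple of $J\nabla\theta$, and $\phi=y$ near those three lines.

By part 2 of Lemma~\ref{lem:profile}, there are $c,L>0$ such that, for all small $w$ and for $y\ge0$,
\begin{equation}\label{eq:trans}
\nabla g_w\cdot\nabla\phi\ge c\,\partial_yg_w,\qquad|\nabla g_w\cdot\nabla\theta|\le Lg_w|\nabla\theta|^2 .
\end{equation}
The second inequality uses $\partial_y\theta=0$ near $y=0$, and $g_w\ge c$ elsewhere.

\emph{Step 2: ribs.} The functional $\rho\mapsto\rho'(l)$ is unbounded in the $H^{3/2}(\R)$ norm, even on smooth functions supported near $l$. Hence there is a smooth $\rho$ of arbitrarily small $H^{3/2}$ norm such that each interval $((j-1)\eta,j\eta)$, $1\le j\le n$, contains points where $\rho'>L$ and points where $\rho'<-L$. Define
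\[
f=1-g_we^{\rho(\theta)} .
\]
The space $H^{1+\nu}(D)$ is an algebra, $(\theta,y)$ is a smooth chart, and $1+\nu\le3/2$. We can therefore fix $\rho$ so that $\|f\|_\cH\le1/\sigma+2\epsilon$ for all small $w$.

Choose smooth nondecreasing $S_\pm$ with $|S_\pm(l)-l|\le\eta$ on $[0,1]$ and with $S_\pm'$ supported in $\{\pm\rho'>L\}$. Put
\[
a(x)=-\log\partial_x\theta(x,0),\qquad U_\pm=S_\pm(\theta)\pm\eta\,(3-e^{-\lambda\phi}).
\]
For $y\ge0$ we have $\eta\le\pm(U_\pm-\theta)\le4\eta$. Fix $\lambda$ so large that, for $0\le y\le1/\lambda$, we have $\partial_y\theta=0$, $\phi=y$ and
\begin{equation}\label{eq:super}
\pm(\Delta U_\pm+\nabla a\cdot\nabla U_\pm)\le-1 .
\end{equation}
This is possible because the left side is at most $C-\eta\lambda^2/e$. Make the same requirements for $y\le0$, with $-\phi$ in place of $\phi$. Finally fix a small $w<1/(2\lambda)$. Since $\nabla\theta\perp\nabla\phi$, \eqref{eq:trans} gives, for $y\ge0$,
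\begin{align}
\mp\nabla f\cdot\nabla U_\pm
&=e^{\rho}\big\{\pm S_\pm'\,(\nabla g_w\cdot\nabla\theta+g_w\rho'|\nabla\theta|^2)+\eta\lambda e^{-\lambda\phi}\nabla g_w\cdot\nabla\phi\big\}\notag\\
&\ge c\,\partial_yg_w\ge c'|\nabla f| .\label{eq:drift}
\end{align}
We now take $z=tf+a+\zeta$. Below, $o(1)$ refers to the joint limit $t\to\infty$, $\|\zeta\|_{C^\alpha}\to0$, with no relation between the two.

\emph{Step 3: the plateau.} On $\Sigma=D\cap\{|y|\le w\}$ we have $f=1$ and $e^a\nabla\theta=(1,0)$, while $f<1$ off $\Sigma$. By the Dirichlet principle,
\[
\int_\Sigma e^{a+\zeta}|\nabla u|^2\le e^{-t}Q\le\int_De^{t(f-1)+a+\zeta}|\nabla\theta|^2=\int_\Sigma e^a|\nabla\theta|^2+o(1).
\]
Since $\int_\Sigma e^a\nabla\theta\cdot\nabla(u-\theta)=0$, it follows that $\int_\Sigma|\nabla(u-\theta)|^2=o(1)$. The equation on $\Sigma$ does not involve $t$, so Schauder estimates give $u\to\theta$ in $C^1$ on $\{|y|\le w/2\}$. There $e^{-t}v=(1,0)+o(1)$. The particle therefore remains in this strip, and $\tau\le2e^{-t}$.

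\emph{Step 4: the water table.} To handle the rough term $\zeta$ we use harmonic coordinates. Let $X_1=u[\zeta]$, and define $X_2$ in the same way with the horizontal and vertical edges exchanged. Then $X=(X_1,X_2)$ maps $D$ into $D$ and tends to the identity in $C^1$. For $V_\pm=U_\pm\circ X$ we have, in the weak sense,
\[
e^{-z}\nabla\cdot(e^z\nabla V_\pm)=\sum_{i,j}(\partial_{ij}U_\pm)(X)\,\nabla X_i\cdot\nabla X_j+\nabla(a+tf)\cdot\nabla V_\pm .
\]
By \eqref{eq:drift}, on $D\cap\{y\ge0\}$,
\[
\pm e^{-z}\nabla\cdot(e^z\nabla V_\pm)\le\pm(\Delta U_\pm+\nabla a\cdot\nabla U_\pm)+o(1)-ct|\nabla f| .
\]
The right side is negative for $y\le1/\lambda$ by \eqref{eq:super}. It is negative for $y\ge1/\lambda$ because $|\nabla f|\ge c$ there.

On the top edge $\pm\partial_yV_\pm>0$. On the vertical edges, and by Step 3 on the line $y=0$, we have $V_-\le u\le V_+$. The maximum principle extends these inequalities to $D\cap\{y\ge0\}$. The part $y\le0$ is symmetric. Hence $\|u-u^\dagger\|_\infty\le5\eta+o(1)$.

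We have found $\epsilon'>0$ such that, for all large $t$, the event $\|Z-tf-a\|_{C^\alpha}\le\epsilon'$ implies both $\cD_\delta$ and $\tau\le2e^{-t}$. Since $a\in\cH$, \eqref{eq:shift} gives $\limsup R_\delta(t)\le(1/\sigma+2\epsilon)^2/2$. Let $\epsilon\to0$.
\end{proof}

\subsection{From {\it a priori} to {\it a posteriori} risk: smooth priors}

For $\nu>1/2$ the Cameron--Martin norm controls the gradient uniformly along most curves of a foliation. This rules out ribs, and also every other way of hiding a channel.

\begin{lemma}\label{lem:rigid}
Let $\nu>1/2$. Suppose that $t_n\to\infty$, $\|\zeta_n\|_{C^\alpha}\le A$, $f_n\to f$ weakly in $\cH$, and $u_n=u[\zeta_n+t_nf_n]\to u^\dagger$ uniformly. Then $\nabla f\cdot\nabla u^\dagger=0$ almost everywhere.
\end{lemma}

\begin{proof}
Fix $\beta\in(1/2,\min(\nu,1))$, so that $\nabla f_n\to\nabla f$ in $H^\beta(D)$. The function
\[
G(s)=\int_D|\nabla f(s)-\nabla f(s')|^2|s-s'|^{-2-2\beta}\,\d s'
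\]
is integrable. If the claim fails, there is an interior Lebesgue point $\bar s$ of $G$, and of $\nabla f$ in the $L^2$ sense, at which $\xi=\nabla f(\bar s)$ and $q=\nabla u^\dagger(\bar s)$ satisfy $\xi\cdot q\ne0$. The argument is local, so after changing the sign of the solutions we may assume $\xi\cdot q>0$. The squared $H^\beta(B_3)$ seminorm of $\nabla f(\bar s+r\,\cdot)$ is at most $r^{2\beta-2}\int_{B(\bar s,3r)}G=O(r^{2\beta})$.

Let $r_n\to0$ so slowly that $T_n=t_nr_n\to\infty$ and, on $B_3$,
\begin{align*}
\hat u_n&=\{u_n(\bar s+r_n\cdot)-u^\dagger(\bar s)\}/r_n\to q\cdot s&&\text{uniformly},\\
\xi_n&=\nabla f_n(\bar s+r_n\cdot)\to\xi&&\text{in }H^\beta,\\
\hat\zeta_n&=\zeta_n(\bar s+r_n\cdot)-\zeta_n(\bar s)\to0&&\text{in }C^\alpha .
\end{align*}
Then $\mathcal L_n\hat u_n=0$, where $\mathcal L_n=e^{-\hat\zeta_n}\nabla\cdot e^{\hat\zeta_n}\nabla+T_n\xi_n\cdot\nabla$. Let $X_n$ solve $\nabla\cdot(e^{\hat\zeta_n}\nabla X_n)=0$ in $B_3$, with the identity as boundary value. By Schauder estimates, $X_n$ tends to the identity in $C^1$.

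Take $\epsilon>0$ so small that $\chi(s)=q\cdot s-\epsilon|s|^2$ satisfies $\xi\cdot\nabla\chi>0$ and $q\cdot\nabla\chi>0$ on $\bar B_3$. Put $\chi_n=\chi\circ X_n$. For large $n$, the maps $s\mapsto(\chi_n(s),Jq\cdot s)$ are uniformly bi-Lipschitz on $B_3$. Such charts preserve $H^\beta$, and $H^\beta(\R^2)\subset L^2(\R;L^\infty(\R))$ because $\beta>1/2$. After multiplying $\xi_n-\xi$ by a cutoff, we conclude that
\[
|\xi_n-\xi|\le\eta_n(\chi_n)\ \text{ a.e. in }B_1,\qquad\text{with }\|\eta_n\|_{L^2(\R)}\to0 .
\]
Since $\mathcal L_n\chi_n=O(1)+T_n\xi_n\cdot\nabla\chi_n$, this gives
\[
\mathcal L_n\chi_n\ge T_n\{c-C\eta_n(\chi_n)\}|\nabla\chi_n|^2\quad\text{in }B_1 .
\]

Put $K=|q|+1$. Let $S_n$ solve $S_n''+T_n(c-C\eta_n)S_n'=0$ on $[-\epsilon/2,K]$, with boundary values $0$ and $1$. Then $S_n'(l)$ is a positive multiple of $\exp[-T_n\{cl+o(1)\}]$, uniformly in $l$. Hence $S_n\to1$ uniformly on $[-\epsilon/4,K]$. The function
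\[
V_n=-K+(K+\epsilon/4)\,S_n(\chi_n)
\]
is a weak subsolution of $\mathcal L_n$ on $\Omega_n=B_1\cap\{\chi_n>-\epsilon/2\}$. On $\partial\Omega_n\cap\partial B_1$ we have $\hat u_n\ge\epsilon/2-o(1)\ge V_n$. On the rest of $\partial\Omega_n$ we have $\hat u_n\ge-K=V_n$. The maximum principle gives $\hat u_n(0)\ge V_n(0)\to\epsilon/4$, which contradicts $\hat u_n(0)\to0$.
\end{proof}

Thus only functions that are constant along the true streamlines survive. For a typical truth, the streamlines are too rough for any such function to lie in $\cH$ unless it is constant. We prove this in Appendix~\ref{app:integral}.

\begin{lemma}\label{lem:integral}
Let $\nu<\infty$. Almost surely, every $f\in\cH$ with $\nabla f\cdot\nabla u[Z]=0$ a.e.\ is constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:post}, parts 2 and 3]
With the convention $\inf\emptyset=\infty$, define
\[
I^\dagger=\inf\{\|f\|_\cH^2/2:\ \nabla f\cdot\nabla u^\dagger=0\text{ a.e.},\ M(f)\ge1\}.
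\]
Let $r^2/2<I^\dagger$. We claim that, for some $\delta$ and all large $t$, no field $\zeta+tf$ with $\|\zeta\|_{C^\alpha}\le A$ and $\|f\|_\cH\le r$ lies in $\cD_\delta\cap\{\tau\le e^{-t}\}$. Otherwise, take such fields with $\delta=1/n$ and $t_n\ge n$, and pass to a weak limit $f$. Lemma~\ref{lem:cross} and uniform convergence give $M(f)\ge1$, and Lemma~\ref{lem:rigid} gives $\nabla f\cdot\nabla u^\dagger=0$. This contradicts the choice of $r$. By \eqref{eq:borell},
\begin{equation}\label{eq:Idag}
\lim_{\delta\to0}\liminf_{t\to\infty}R_\delta(t)\ge I^\dagger .
\end{equation}

The constraints are weakly closed, so a finite $I^\dagger$ is attained. If $I^\dagger\le\Ich$, Lemma~\ref{lem:cross} shows that the minimizer is a channel $f_\gamma$. In the coordinates $(u^\dagger,\psi^\dagger)$ it depends on $\psi^\dagger$ only. Every streamline meets every vertical section, so $\max_{s_2}f_\gamma(s_1,s_2)=f_\gamma(s_1,\gamma)$ is independent of $s_1$. But $k'(0)=0$ for $\nu>1/2$, and $\mu$ is not a point mass. The derivative of $f_\gamma(\cdot,\gamma)$ at $0$ is therefore $\sigma^{-2}\int|k'(x)|\mu(\d x)>0$. Hence $I^\dagger>\Ich$, which proves part 2.

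Now let $\nu<\infty$. Lemma~\ref{lem:integral} gives $I^\dagger=\Iun$ for almost every $z^\dagger$. For the upper bound, adding the constant $t$ to $z$ leaves $u$ unchanged and multiplies $\tau$ by $e^{-t}$. Let $Y$ be the Gaussian variable corresponding to $1\in\cH$, and choose $K$ so that $\mathcal G=\cD_\delta\cap\{\tau\le K,\ |Y|\le K\}$ has positive probability. By the Cameron--Martin formula,
\[
\pr(\cD_\delta,\ \tau\le Ke^{-t})\ge E\big(1_{\mathcal G}\,e^{-tY-\Iun t^2}\big)\ge\pr(\mathcal G)\,e^{-Kt-\Iun t^2}.
\]
Together with \eqref{eq:Idag}, this proves part 3.
\end{proof}

\section{Application to rare event estimation}\label{sec:is}

A sharp lower bound on the risk is what an efficiency proof needs. Write the Karhunen--Lo\`eve expansion on $D$ as $Z=\sum_{j\ge1}\sqrt{\lambda_j}\,X_je_j$, with decreasing eigenvalues. Put
\[
\bar\nu=\min(\nu,1),\qquad\vartheta=2/(1+\bar\nu)\in[1,2),\qquad d=\lceil t^\vartheta\rceil .
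\]
Let $p_t$ be the law under which the $X_j$ are independent centred Gaussians, with variance $t^2$ for $j\le d$ and variance $1$ otherwise. Variance scaling is a classical device \cite{Bu}. The law $p_t$ has product form, so its density has TT rank one. The importance weight is
\[
W=t^d\exp\{-(1-t^{-2})R^2/2\},\qquad R^2=X_1^2+\dots+X_d^2 .
\]

\begin{theorem}\label{thm:is}
Let $0<\nu\le\infty$ and $P_t=\pr(\tau\le e^{-t})$. Under $p_t$, the estimator $W1_{\{\tau\le e^{-t}\}}$ of $P_t$ is unbiased, and for large $t$ its relative variance is at most
\[
\exp(Ct^\vartheta\log t)=P_t^{-o(1)} .
\]
\end{theorem}

\begin{proof}
Let $\cH_{>d}$ be the closed span of the modes $j>d$. The embedding $\cH\subset H^{1+\bar\nu}(D)$ gives $\lambda_{d+1}\le Cd^{-1-\bar\nu}$. Combining this with
\[
\|f\|_\infty\le C\|f\|_{L^2}^{\bar\nu/(1+\bar\nu)}\|f\|_{H^{1+\bar\nu}}^{1/(1+\bar\nu)},
\]
we get $\|f\|_\infty\le\eta\|f\|_\cH$ on $\cH_{>d}$, where $\eta=Cd^{-\bar\nu/2}$.

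Let $R'$ be the least $\|f\|_\cH$ over decompositions of the tail of the expansion as $\zeta+f$, with $\|\zeta\|_{C^\alpha}\le A$ and $f\in\cH_{>d}$. It is independent of $R$. The inequalities of Anderson and Borell give $\pr(R'>r)\le e^{-r^2/2}$.

Suppose that $\tau\le e^{-t}$ and $R'\le2t/\sigma$. Either $R\ge t/\sigma$, or $[Z]_\alpha\le Ct$ and Lemma~\ref{lem:cross} applies. In both cases $R\ge R_0=(t-C\log t-\eta R')_+/\sigma$. Under the prior,
\[
E(W1_{\{R\ge R_0\}}\mid R')\le t^de^{-(1-t^{-2})R_0^2}\,E\,e^{(1-t^{-2})R^2/2}\le Ct^{2d}e^{-R_0^2}.
\]
The second moment of the estimator equals the prior mean of $W1_{\{\tau\le e^{-t}\}}$. It is therefore at most
\[
t^{2d}e^{-t^2/\sigma^2+Ct\log t}\,E\,e^{2t\eta R'/\sigma^2}+t^de^{-2t^2/\sigma^2}.
\]
The remaining expectation is at most $\exp\{C(1+t^2\eta^2)\}\le\exp(Ct^\vartheta)$. Divide by $P_t^2$ and use Theorem~\ref{thm:prior}.
\end{proof}

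In the ratio estimator of \cite{CDS}, the denominator does not depend on $t$. Under their Gaussian likelihood, the numerator sampled from $p_t$ obeys the bound of Theorem~\ref{thm:is}, because the likelihood is bounded above and below. Under the likelihood $1_{\cD_\delta}$ and the assumptions of Theorem~\ref{thm:post}(1), its relative variance is $e^{o(t^2)}$. In both cases the numerator is logarithmically efficient.

\section{Examples}\label{sec:ex}

\textbf{Exponential covariance.} For $\nu=1/2$, the minimizer in \eqref{eq:sigma} is proportional to unit masses at $0$ and $1$ plus $\d x/\ell$, since that measure has constant potential. Hence
\[
\Ich=\frac12+\frac1{4\ell}.
\]
This is also the {\it a posteriori} exponent, at every tolerance, whenever the true flow deviates from the $s_1$ direction by less than $45^\circ$.

\medskip\noindent\textbf{Short correlation length.} Fix $1/2<\nu<\infty$ and let $\ell\to0$. A smooth ridge of height one and width $\ell$ has squared norm $O(1/\ell)$, so $\Ich\le C/\ell$ by Lemma~\ref{lem:cross}. On the other hand, $1\le\|1\|_\cH^2\,\mathrm{var}(\int_DZ)\le C\ell^2\|1\|_\cH^2$. Thus $\Iun/\Ich\ge c/\ell$.

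\medskip\noindent\textbf{The parameters of \cite{CDS}.} If $k(x)+k(1-x)\ge1+k(1)$ on $[0,1]$, equal masses at the endpoints are optimal and $\Ich=1/\{1+k(1)\}$. Numerical evaluation shows that this is so for $\nu=2$ and $\ell=1$, where $\Ich\approx0.66$. Our results concern the untruncated prior. Restricting finitely many coefficients to a box, as in the TT computations, bounds $\tau$ from below and so changes the far tail.

\section{Future work}

For rough priors we have not determined the {\it a posteriori} exponent when \eqref{eq:cone} fails. For smooth priors it would be useful to know the exponent at a fixed tolerance and with finitely many wells, which would give a criterion for placing them. Theorem~\ref{thm:is} gives a subpolynomial sample size, and it remains open whether the adaptive TT construction of \cite{CDS} provably attains a polylogarithmic cost on this problem. Finally, several of our proofs use the stream function, so three dimensions require other arguments.

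\appendix

\section{Proof of Lemma~\ref{lem:stag}}\label{app:stag}

We use the Bers--Nirenberg similarity principle, in the quantitative manner of \cite{KSW}. The facts on quasiconformal maps are in \cite{AIM}. Let $p=2/(1-\alpha)$, so that $\cH\subset W^{1,p}(D)$, and put $N=1+\|f\|_\cH$. Then $\|z\|_{C^\alpha}+|\log Q|\le CN$.

Fix $\bar s\in D$, subtract constants so that $F(\bar s)=0$, and let $B=B(\bar s,5)$. By \eqref{eq:bdd}, $|F|\ge\min(1,Q)$ on $\partial B$. Define $w=w_1+iw_2=e^{f/2}u+ie^{-f/2}\psi$. Then
\[
\nabla w_2-e^\zeta J\nabla w_1=-\tfrac12\big(w_2\nabla f+e^\zeta w_1J\nabla f\big).
\]
Hence $|\bar\partial w|\le k_0|\partial w|+C|\nabla f||w|$, where $k_0=\tanh(A/2)$ does not depend on $f$. On $B$ we may thus write $\bar\partial w=m\,\partial w+g\,w$, with $|m|\le k_0$ and $|g|\le C|\nabla f|$. Extend $m$ and $g$ by zero.

The $L^q$ norm of the Beurling transform $\mathcal S$ tends to $1$ as $q\to2$. Choose $q\in(2,p]$ with $k_0\|\mathcal S\|_q<1$, and let $\omega$ be the Cauchy transform of $(I-m\mathcal S)^{-1}g$. Then $\bar\partial\omega=m\,\partial\omega+g$, and $|\omega|\le CN$ on $\bar B$. The function $e^{-\omega}w$ solves the Beltrami equation with coefficient $m$, so
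\[
e^{-\omega}w=G\circ\chi .
\]
Here $G$ is holomorphic, and $\chi$ is a $K$-quasiconformal homeomorphism of $B$ onto the unit disc, with $K=e^A$ and $\chi(\bar s)=0$.

The only zero of $w$ is $\bar s$. Scaling $f$ to zero in the definition of $w$ deforms $w$ into $F$ without creating zeros, so this zero has index one. Thus $G(s)/s$ is holomorphic and has no zeros. Its modulus is at least $e^{-CN}$ near the unit circle, and hence throughout the disc. Mori's theorem, applied to $\chi^{-1}$, gives $|s-\bar s|/5\le16|\chi(s)|^{1/K}$. We obtain
\[
|F(s)|\ge e^{-CN}|s-\bar s|^K\qquad(s\in B).
\]
For $|s-\bar s|=1/(2\Lambda)$, the comparison of speeds in Lemma~\ref{lem:local} gives $|F(s)|\le e^{CN}|\nabla u(\bar s)|$. Since $\Lambda\le(CN)^{1/\alpha}$, the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

Up to scaling, $-k'(r)=r^{2\nu-1}\cdot r^{1-\nu}K_{1-\nu}(r)$. For $\nu\le1/2$ this is strictly decreasing, so $k$ is strictly convex. On bounded intervals, $|k'(r)|\asymp r^{2\nu-1}$ and $|k''(r)|\le Cr^{2\nu-2}$.

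The minimal-energy measure of an interval has full support. On an interior gap its potential would be strictly convex, and on an end gap strictly monotone. In either case it would fall below the energy. The potential is therefore constant on the interval.

Take this measure on $[-h,1+h]$, with $h<1/4$, and divide it by its energy $\sigma_h^2$. Convolve it with a smooth probability density that is supported in $[-h,h]$ and positive inside. We obtain a smooth $m\ge0$, supported in $[-1/2,3/2]$ and positive on $[0,1]$. Define
\[
g(x,y)=1-\int k(r)\,m(x')\,\d x',\qquad r=\{(x-x')^2+y^2\}^{1/2}.
\]
Then $g(x,0)=0$ for $x\in[0,1]$. The function $1-g$ is an average of translates of a potential of norm $1/\sigma_h$, and $\sigma_h\to\sigma$ as $h\to0$. This proves part 1.

Let $x\in[0,1]$ and $0<y\le1$. We have
\[
\partial_yg=\int|k'(r)|\frac yr\,m\,\d x'\asymp y\int r^{2\nu-2}m\,\d x',
\]
with constants independent of $h$. This tends to $0$ uniformly as $y\to0$, so $g$ is $C^1$. Choose $\eta=\pm y/2$ with $x+\eta\in[0,1]$. Since $g(x+\eta,0)=g(x,0)$,
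\[
\partial_xg=-\int\Big\{\partial_xk(r)-\frac{k(|x+\eta-x'|)-k(|x-x'|)}{\eta}\Big\}\,m\,\d x' .
\]
The expression in braces is $O(yr^{2\nu-2})$. For $|x-x'|\ge y$ this follows from the mean value theorem, and otherwise both terms are $O(y^{2\nu-1})$. Hence $b|\partial_xg|\le\partial_yg$, with $b$ independent of $h$.

Next, $g=\int\kappa\,m\,\d x'$ and $\partial_xg=\int\kappa\,m'\,\d x'$, where
\[
\kappa=k(|x-x'|)-k(r)\asymp r^{2\nu}-|x-x'|^{2\nu}\asymp y^2r^{2\nu-2}.
\]
This gives $g\le C\partial_yg$. Since $\int_{-1/2}^{3/2}\kappa\,\d x'\le C\int_0^1\kappa\,\d x'$ and $m>0$ on $[0,1]$, it also gives $|\partial_xg|\le C_\epsilon g$. This proves part 2.

For $\nu=1/2$, the measure on $[-h,1+h]$ is proportional to two unit endpoint masses plus $\d x/\ell$. Let $r_1,r_2$ be the distances from $(x,y)$ to the endpoints, and $x_1,x_2\ge0$ the horizontal distances. The potential $\Phi$ of this unnormalized measure satisfies
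\[
\ell\,\partial_x\Phi=e^{-r_1/\ell}\frac{r_1-x_1}{r_1}-e^{-r_2/\ell}\frac{r_2-x_2}{r_2},\qquad-\ell\,\partial_y\Phi\ge\sum_{j=1}^2e^{-r_j/\ell}\frac y{r_j}.
\]
As $0\le r_j-x_j\le y$, we get $|\partial_x\Phi|\le-\partial_y\Phi$. Convolution in $x$ preserves this, so we may take $b=1$.

For part 3, note that $\partial_yg\in H^\nu(\R^2)$ has the sign of $y$. Therefore
\[
\partial_yg_w(x,y)=(\partial_yg)_+(x,y-w)-(\partial_yg)_-(x,y+w).
\]
Positive and negative parts remain in $H^\nu$, and translation is continuous there. So $\partial_yg_w\to\partial_yg$ in $H^\nu(D)$. The function $\partial_xg=-\int k(r)m'\,\d x'$ is Lipschitz. Hence $\partial_xg_w\to\partial_xg$ uniformly with bounded Lipschitz constants, and thus in $H^\nu(D)$. \qed

\section{Proof of Lemma~\ref{lem:integral}}\label{app:integral}

Choose nonzero $\varphi_1,\varphi_2,\varphi_3\in C_c^\infty(B_1)$ with disjoint supports, whose moments of order at most $2\nu$ vanish. For an interior point $\bar s$ and $r=2^{-j}\to0$, write $\langle g,\varphi\rangle_r=\int g(\bar s+rs)\varphi(s)\,\d s$. Let $N_r(\bar s)$ be the $3\times3$ matrix with entries $r^{-\nu}\langle Z,\partial^\gamma\varphi_i\rangle_r$, where $|\gamma|=2$. For a nonzero linear combination $\varphi$ of these nine test functions, the Mat\'ern spectral density gives
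\[
\mathrm{var}\big(r^{-\nu}\langle Z,\varphi\rangle_r\big)=C\int\frac{|\hat\varphi(\omega)|^2\,\d\omega}{(2\nu r^2/\ell^2+|\omega|^2)^{1+\nu}}\to C\int\frac{|\hat\varphi(\omega)|^2}{|\omega|^{2+2\nu}}\,\d\omega\in(0,\infty).
\]
The nine functions are linearly independent, so $N_r(\bar s)$ converges in law to an almost surely invertible matrix. The event that its smallest singular value tends to zero therefore has probability zero. By Fubini's theorem, almost surely this convergence fails at almost every $\bar s$.

Fix such a sample $z$, which we may assume to lie in $C^\beta$ for every $\beta<\nu$. By Schauder estimates, so does $\nabla u$ in the interior. Choose a noninteger $\beta<\nu$ with $\beta+\min(\beta,1)>\nu$. Suppose that $f\in H^{1+\nu}(D)$ is nonconstant and $\nabla f\cdot\nabla u=0$. Extend $f$ to an element of $H^{1+\nu}(\R^2)$. At almost every $\bar s$,
\begin{enumerate}
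\item[(a)] $\nabla f(\bar s+r\,\cdot)$ differs from its Taylor polynomial of degree $\lfloor\beta\rfloor$ by $O(r^\beta)$ in $L^2(B_1)$;
\item[(b)] $\langle\nabla f,\Delta\varphi_i\rangle_r=o(r^\nu)$ for each $i$.
\end{enumerate}
To see this, divide the two quantities by $r^\beta$ and $r^\nu$ respectively, square them, sum over $j$ and integrate over $\bar s$. By Plancherel's theorem both results are at most $C\|\nabla f\|_{H^\nu}^2$. Choose a point with all these properties at which $\xi=\nabla f(\bar s)\ne0$ and $\xi\cdot q=0$, where $q=\nabla u(\bar s)\ne0$.

Consider two functions that vanish at $\bar s$ and have expansions as in (a). At scale $r$, their product is a polynomial of degree at most $2\nu$ plus $O(r^{\beta+\min(\beta,1)})$ in $L^1(B_1)$. Its pairing with any derivative of $\varphi_i$ is therefore $o(r^\nu)$. We apply this, together with (b), to
\[
0=\xi\cdot\nabla u+q\cdot\nabla f+(\nabla f-\xi)\cdot(\nabla u-q),
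\]
and obtain $\langle\xi\cdot\nabla u,\Delta\varphi_i\rangle_r=o(r^\nu)$. With $\tilde z=z-z(\bar s)$, the field
\[
e^{\tilde z}\nabla u=\nabla u+\tilde zq+(e^{\tilde z}-1)(\nabla u-q)+(e^{\tilde z}-1-\tilde z)q
\]
is divergence free, and its last two terms are products of the same kind. Pair it with $\nabla\partial_\xi\varphi_i$, where $\partial_\xi=\xi\cdot\nabla$, and integrate by parts twice in the first term. This gives
\[
0=\langle\xi\cdot\nabla u,\Delta\varphi_i\rangle_r+\langle z,\partial_q\partial_\xi\varphi_i\rangle_r+o(r^\nu).
\]
Hence $r^{-\nu}\langle z,\partial_q\partial_\xi\varphi_i\rangle_r\to0$ for $i=1,2,3$. The operator $\partial_q\partial_\xi$ is a nonzero combination of second derivatives, so the smallest singular value of $N_r(\bar s)$ tends to zero. This is a contradiction. \qed

\end{document}
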